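\documentclass[reqno]{amsart}
\usepackage{amssymb,mathtools,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}{\widehat d_C}
\newcommand{\din}{d_{\rm in}}
\newcommand{\dout}{d_{\rm out}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Chamfer bounds without test data]
{Architecture independent Chamfer bounds without test data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
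The test error of a zero loss network is known to be controlled by the Chamfer
pseudodistance from the test data to the training data, measured after the trained
first layer. We prove that this pseudodistance can be estimated from the training data
alone, although the first layer has been fitted to them. Simultaneously for all weights
$W$, it agrees with its leave-one-out version up to an arbitrarily small relative error
and an additive error of order $B\log n/\sqrt n$. Here $n$ is the sample size, and
$B=1+\|W^0\|_{op}+\|W-W^0\|_F$ for any fixed initialization $W^0$. No dimension enters,
and no estimator has a better rate. We deduce a generalization bound which is
independent of depth, widths and input dimension, and which requires no test data.
\end{abstract}

\maketitle

\section{Introduction and main results}

Let $f_\theta:\R^{M_0}\to\R^Q$ be a feedforward network with hidden layers of widths
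$M_1,\dots,M_L$ and a Lipschitz activation $\sigma$. We separate its first affine map
from the rest, and write
\begin{equation}
 f_\theta(x)=g_\theta(W_1x+b_1),\qquad C_\theta:=\max\{1,\Lip(g_\theta)\}.
\end{equation}
Let $\mu$ be an unknown probability measure on
$\{|x|\le1\}\times\{|y|\le1\}\subset\R^{M_0}\times\R^Q$, where $|\cdot|$ is the Euclidean
norm. The training set $\cS$ consists of $n\ge3$ independent samples $z_i=(x_i,y_i)$ from
$\mu$. The training and test errors are
\begin{equation}
 \cE^{train}_\theta:=\frac1n\sum_{i=1}^n|f_\theta(x_i)-y_i|^2,\qquad
 \cE^{test}_\theta:=\int|f_\theta(x)-y|^2\,d\mu(x,y).
\end{equation}
For $W\in\R^{M_1\times M_0}$, $z=(x,y)$ and $z'=(x',y')$, let
\begin{equation}
 \rho_W(z,z'):=|W(x-x')|+|y-y'|.
\end{equation}
The unidirectional Chamfer pseudodistance from $\mu$ to $\cS$ is
\begin{equation}\label{eq:dC}
 d_C(W):=\Big(\int\min_{i}\rho_W(z,z_i)^2\,d\mu(z)\Big)^{1/2}.
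\end{equation}

Bapu, Chen, Chien, Mu\~noz Ewald and Moore \cite[Theorem 1.3]{BCCEM} show that zero
training loss implies
\begin{equation}\label{eq:source}
 \cE^{test}_\theta\le C_\theta^2\,d_C(W_1)^2 .
\end{equation}
They work with the empirical measure of a finite test set in place of $\mu$. For ReLU
networks which are \emph{strongly overparametrized}, meaning $n\le M_0$, and for linearly
independent inputs, they construct zero loss minimizers with $C_\theta=1$.

The architecture does not appear in \eqref{eq:source}. To evaluate the right hand side,
however, one needs labeled test data, and with those one could compute the left hand side
directly. We therefore ask: \emph{can $d_C(W_1)$ be read off from the same data on which
$W_1$ was trained?} There is a natural candidate.

\begin{definition}
The leave-one-out Chamfer pseudodistance of $\cS$ is
\begin{equation}\label{eq:hd}
 \hd(W):=\Big(\frac1n\sum_{j=1}^n\min_{i\ne j}\rho_W(z_j,z_i)^2\Big)^{1/2}.
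\end{equation}
For $r\in[0,\infty)^n$, we define $d_C(W,r)$ and $\hd(W,r)$ by replacing
$\rho_W(\cdot,z_i)$ with $\rho_W(\cdot,z_i)+r_i$ in \eqref{eq:dC} and \eqref{eq:hd}.
\end{definition}

The vector $r$ will hold the training residuals, so that $r=0$ at zero loss.

The difficulty is that training can make $\hd$ small for no good reason. The minimizer of
\cite[Theorem 1.4]{BCCEM} maps all training inputs with the same label to one point. If
every label occurs at least twice, it has $\hd(W_1)=0$, even when the labels are pure
noise. We determine how large this effect can be.

We fix a reference matrix $W^0\in\R^{M_1\times M_0}$ independent of $\cS$, such as $0$ or
the initialization of gradient descent, and a confidence parameter $\delta\in(0,1)$. We set
\begin{equation}
 B(W):=1+\|W^0\|_{op}+\|W-W^0\|_F,\qquad
 \eta_n:=\sqrt{\frac{\log n\,\log(n/\delta)}{n}},
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm, and $B(W,r):=B(W)+|r|$. The letter $C$ without
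a subscript denotes absolute constants, whose values may change from line to line.

\subsection{Uniform estimate of the Chamfer pseudodistance}

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1]$ and $K_\eps:=C\eps^{-1}\sqrt{\log(e/\eps)}$. With probability at least
$1-\delta$, the inequalities
\begin{align}
 |d_C(W,r)-\hd(W,r)|&\le\eps\,\hd(W,r)+K_\eps\,B(W,r)\,\eta_n,\label{eq:rel}\\
 |d_C(W,r)-\hd(W,r)|&\le C\,B(W,r)\,\eta_n\log n\label{eq:abs}
\end{align}
hold simultaneously for all $W\in\R^{M_1\times M_0}$ and all $r\in[0,\infty)^n$.
\end{theorem}

\subsubsection{Remarks}
The bounds do not depend on $M_0$, $M_1$, $Q$ or $\mu$. Because they are uniform in $W$,
they apply to the output of any training algorithm. For an independent test set of size
$m$, the pseudodistance used in \cite{BCCEM} differs from $d_C(W_1)$ by at most
$2B(W_1)/\sqrt m$ in root mean square; see \eqref{eq:ghost}.

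The Frobenius norm cannot be replaced by the operator norm. Let $y=0$, let $x$ be uniform
on $2n$ orthonormal vectors, and let $W$ project onto the span of those which were not
sampled. Then $\|W\|_{op}=1$ and $\hd(W)=0$, but $d_C(W)^2\ge\frac12$.

\subsection{Generalization bound without test data}

\begin{theorem}\label{thm:gen}
On the event of Theorem \ref{thm:main}, the following holds for every network with first
layer of width $M_1$, whatever its depth, remaining widths and Lipschitz activation.
If $\cE^{train}_\theta=0$, then
\begin{equation}\label{eq:gen0}
 \sqrt{\cE^{test}_\theta}\le C_\theta\Big((1+\eps)\,\hd(W_1)+K_\eps B(W_1)\,\eta_n\Big).
\end{equation}
In general,
\begin{equation}\label{eq:gen}
 \sqrt{\cE^{test}_\theta}\le C_\theta\Big(4\,\hd(W_1)+K_\eps B(W_1)\,\eta_n\Big)
 +\big(2+K_\eps\sqrt n\,\eta_n\big)\sqrt{\cE^{train}_\theta}.
\end{equation}
\end{theorem}

\subsubsection{Remarks}
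The right hand sides are determined by the trained network and the training set. The factor
$\sqrt n\,\eta_n$ in \eqref{eq:gen} is of order $\log n$ for fixed $\delta$. For ReLU
networks, one may use $\Lip(g_\theta)\le\prod_{\ell\ge2}\|W_\ell\|_{op}$, as in \cite{BCCEM}.

If only the Lipschitz constant of $g_\theta$ is known, the leading term is the right one.
For $y=0$, the $1$-Lipschitz function $g={\rm dist}(\,\cdot\,,\{Wx_1,\dots,Wx_n\})$ has zero
training loss and test error exactly $d_C(W)^2$. In this case \eqref{eq:abs} says that
$\hd(W)$ estimates the largest root mean square test error among all $1$-Lipschitz
interpolants built on $W$.

Unlike \eqref{eq:source}, our bounds assume that training and test data have the same law.
Some link between the two is unavoidable once the test data are removed. For a different
test law $\mu'$, the number $d_C(W)$ changes by at most the $2$-Wasserstein distance between
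$\mu$ and $\mu'$ with respect to $\rho_W$.

\subsection{Optimality of the rate}

For fixed $\delta$, the error $\eta_n$ is of order $\log n/\sqrt n$. One might expect
$\sqrt{\log n/n}$, but the larger rate is necessary, for $\hd$ and for any other estimator.

\begin{theorem}\label{thm:lower}
For every $\Lambda\ge1$, there are $c>0$ and $n_0$ such that the following holds for
$n\ge n_0$, $M_0=M_1\ge n$ and $Q=1$.
\begin{enumerate}
\item[(a)] There is a measure $\mu$ such that, with probability at least $\frac23$, some
ReLU network with non-increasing widths, zero training loss and $\|W_1\|_F=C_\theta=1$
satisfies
\[
 d_C(W_1)\ge\sqrt{\cE^{test}_\theta}\ge\Lambda\,\hd(W_1)+c\,\frac{\log n}{\sqrt n}.
\]
\item[(b)] For every measurable function $F(\cS,W)\ge0$, there is a measure $\mu$ such
that, with probability at least $\frac13$, some $W$ with $\|W\|_F=1$ violates one of the
inequalities
\begin{equation}\label{eq:twosided}
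 d_C(W)\le\Lambda F(\cS,W)+c\,\frac{\log n}{\sqrt n},\qquad
 F(\cS,W)\le\Lambda\,d_C(W)+c\,\frac{\log n}{\sqrt n}.
\end{equation}
\end{enumerate}
\end{theorem}

\subsubsection{Remarks}
With $W^0=0$, these matrices have $B(W)=2$. Hence, for fixed $\eps<1$ and $\delta<\frac13$,
the rates in \eqref{eq:rel} and \eqref{eq:gen0} are sharp in the strongly overparametrized
regime, and $\hd$ is a minimax optimal estimator up to constants. If no relative error is
allowed, we only know that the optimal rate lies between $\log n/\sqrt n$ and
$\log^2n/\sqrt n$. We have not optimized the constants, and make no claim about the
numerical size of the bounds on particular data sets.

\section{Comparison with known bounds}

\subsection{Bounds based on norms of weights}
The bounds of \cite{BFT,GRS} constrain every layer in a norm stronger than the operator
norm. The work closest to our hypotheses is that of Magen and Shamir \cite{MS}, on maps
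$x\mapsto g(Wx)$ with $\Lip(g)\le1$ and $\|W-W^0\|_F\le B$. For $W^0=0$, they show that the
dimension independent sample complexity of uniform convergence at accuracy $t$ is
$\exp(\widetilde\Theta(B^2/t^2))$. For a suitable $W^0$ of small operator norm, they show
that it is infinite \cite[Theorems 1--3]{MS}.

Theorem \ref{thm:gen} uses the same norms. It shows that, at zero loss, everything which
prevents a nearly parametric rate is recorded in the observable number $\hd(W_1)$. The
remaining term falls below $t$ after $\widetilde O(B^2/t^2)$ samples, for any $W^0$ of
bounded operator norm.

\subsection{Bounds based on the geometry of the sample}
Like \eqref{eq:source}, the deterministic bounds of \cite{RR} compare the training data with
a second data set. The nearest neighbor bounds for learned representations in \cite{GZDL}
use held-out points.

\subsubsection{Fixed metrics}
For fixed $W$, the number $d_C(W)^2$ is a weighted integral over $t$ of the mass at distance
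more than $t$ from the sample. The number $\hd(W)^2$ is the same integral of a Good--Turing
estimator \cite{Good}. Maurer \cite{Maurer} studies this estimator in a fixed metric space,
with applications to nearest neighbor coding and to interpolating classes. That paper
contains a dimension free root mean square error of order $n^{-1/2}$, and exponential bounds
involving a local packing number. It also gives dimension free one-sided exponential bounds
for a sequential estimator, whose upward bias can be large. The exponential bounds for the
leave-one-out error of nearest neighbor rules in \cite{DW,CM} contain a constant which is
exponential in the dimension.

\subsubsection{Trained metrics}
Leave-one-out estimation of data dependent events, including the missing mass of an
adaptively chosen region, is treated in \cite{FKRTT}. In our problem the metric itself is
chosen adaptively, from a family of unbounded dimension. We are not aware of an earlier
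dimension free two-sided estimate in this situation, or of a lower bound like
Theorem \ref{thm:lower}.

\subsection{Origin of the methods}
Averaging over orderings in Lemma \ref{lem:exp} is in the spirit of \cite{PPZ,Janson}, and
the deletion procedure there is a fingerprint argument as in \cite{KW}. The construction of
uniform covers from mistake bounds is due to Zhang \cite{Zhang}. Square summability over
all scales, which saves a logarithm, is the phenomenon behind Talagrand's ellipsoid theorem
\cite{Tal}. We use random projections as in \cite{AV}, the matrix exponentiated update of
\cite{TRW}, and a comparison of relative entropy with Hellinger distance as in \cite{FO}.
We prove the versions that we need.

\section{Examples}

We take $W^0=0$ and $\eps=1$, and consider networks with zero training loss.
\begin{itemize}
\item For the explicit minimizers of \cite[Theorem 1.4]{BCCEM}, if every training label
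occurs at least twice, \eqref{eq:gen0} gives $\cE^{test}_\theta\le C(1+\|W_1\|_F)^2\eta_n^2$.
\item Suppose that $\cS$ splits into $J$ clusters of $\rho_{W_1}$-diameter at most $t$. All
but at most $J$ points share a cluster with another point, and $\rho_{W_1}\le2B(W_1)$. Thus,
\[
 \cE^{test}_\theta\le C\,C_\theta^2\big(t^2+B(W_1)^2(J/n+\eta_n^2)\big).
\]
The clusters may have been created by training, and need not exist in input space.
\item Suppose that $\rank W_1+Q\le k$, with $k\ge2$. The points $(W_1x_i,y_i)$ lie in a
$k$-dimensional ball of radius $B(W_1)$. The open balls around them whose radii are half the
nearest neighbor distances are disjoint. Comparing volumes and using H\"older's inequality
gives $\hd(W_1)\le CB(W_1)n^{-1/k}$. Hence,
\[
 \cE^{test}_\theta\le C\,C_\theta^2B(W_1)^2\big(n^{-2/k}+\eta_n^2\big).
\]
\end{itemize}

\subsection{Interpretation of the rate}
The construction in Appendix \ref{app:lower} explains the two logarithms in $\eta_n^2$.
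First, a sample of size $n$ can miss many atoms of mass of order $\log n/n$. Second, one
unit of $\|W\|_F^2$ pays for the choice of one among polynomially many directions. The best
direction separates from the sample a number of missed atoms of order $\log n$, which
exceeds the typical number by a large factor. The training data do not reveal which
direction this is.

\appendix

\section{Proof of Theorem \ref{thm:main}}

Let $N=2n$ and $V=\{1,\dots,N\}$. We first consider $N$ fixed points, split at random into
a training half and a test half. We return to independent samples in Section \ref{ssec:end}.

\subsection{An exponential inequality}
Let $(\xi_v)_{v\in V}$ be independent uniform signs, and let $T=\{v:\xi_v=-1\}$. A
\emph{list} for $v$ is a deterministic linear ordering of $V\setminus\{v\}$. Its \emph{hit}
is its first entry which lies in $T$, or the symbol $\emptyset$ if there is none.

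\begin{lemma}\label{lem:exp}
Assume that every $v\in V$ has two lists, and that $h_v$ is a real function of their two
hits. With $q:=\lceil2\log_2(4N)\rceil$,
\[
 \E\exp\sum_{v\in V}\big(\xi_vh_v-(q+1)h_v^2\big)\le2 .
\]
\end{lemma}

\begin{proof}
We first consider arbitrary functions $h_v$ which depend only on $(\xi_u)_{u\in I_v}$, for
deterministic sets $I_v\not\ni v$ with $|I_v|\le2q$. We claim that
\begin{equation}\label{eq:local}
 \E\exp\sum_v\big(\xi_vh_v-(q+1)h_v^2\big)\le1 .
\end{equation}
Given a linear order $\prec$ on the index set, let $h_v^\prec=(|I_v|+1)h_v$ if all elements
of $I_v$ precede $v$, and $h_v^\prec=0$ otherwise. Then $h_v^\prec$ depends only on the signs
preceding $v$. Integrating out the signs from last to first, and using
$\cosh t\le e^{t^2/2}$, we get
\[
 \E\exp\sum_v\big(\xi_vh_v^\prec-\tfrac12(h_v^\prec)^2\big)\le1 .
\]
For a uniformly random order, $I_v$ precedes $v$ with probability $1/(|I_v|+1)$. Hence the
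average of $h_v^\prec$ is $h_v$, and the average of $(h_v^\prec)^2$ is at most $(2q+1)h_v^2$.
Jensen's inequality gives \eqref{eq:local}.

For the general case, we build a set $R\subset V\setminus T$, starting from the empty set.
Suppose that one of the $2N$ lists, after deletion of $R$, has at least $q$ entries, and
that its first $q$ entries all have sign $+1$. We then add these entries to $R$, and we
repeat this as long as possible. If the process stops after $s$ steps, then $R$ is
determined by the sequence of lists used. So it belongs to a deterministic family
$\mathcal R_s$ of at most $(2N)^s$ sets of size $sq$.

For a deterministic set $R$ and $v\notin R$, let $h_v^R$ be defined like $h_v$, but with $R$
deleted from both lists and each list then cut off after $q$ entries. It depends on at most
$2q$ signs, all outside $R\cup\{v\}$. For the set $R$ produced by the process, this
modification changes no hit, so $h_v=h_v^R$ for $v\notin R$. For $v\in R$, we use
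$\xi_vh_v-(q+1)h_v^2\le\frac1{4(q+1)}\le\frac12\log2$. Therefore, the exponential in the
lemma is at most
\[
 \sum_{s\ge0}\sum_{R\in\mathcal R_s}2^{sq/2}\,\mathbf 1\{\xi=1\text{ on }R\}\,
 \exp\sum_{v\notin R}\big(\xi_vh_v^R-(q+1)(h_v^R)^2\big).
\]
The indicator has mean $2^{-sq}$ and is independent of the last factor. By \eqref{eq:local}
on $V\setminus R$, the expectation is at most $\sum_{s\ge0}(2N\,2^{-q/2})^s\le2$.
\end{proof}

\subsection{Chaining}
From now on, we condition on $|T|=n$, an event of probability at least $1/(N+1)$. Thus $T$
is a uniformly random half of $V$. A \emph{dissimilarity} is any function
$\rho:V\times V\to[0,\infty)$. We write
\[
 \phi_v(\rho):=\min_{u\in T\setminus\{v\}}\rho(v,u),
\]
and
\[
 \din(\rho)^2:=\frac1n\sum_{v\in T}\phi_v(\rho)^2,\qquad
 \dout(\rho)^2:=\frac1n\sum_{v\notin T}\phi_v(\rho)^2 .
\]

A \emph{code} over a finite alphabet $\cA$ assigns a dissimilarity $\rho[w]$ to every finite
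sequence $w=(w_1,\dots,w_k)$ of finite, possibly empty, words over $\cA$. It assigns $0$ to
the sequence with $k=0$, and it does not depend on $T$. We say that $\rho$ has \emph{cost at
most $H$} if there are words $w_1,w_2,\dots$, of lengths $|w_k|$, such that
\begin{equation}\label{eq:cost}
 \rho-2^{-k}\le\rho[w_1,\dots,w_k]\le\rho\quad\text{for all }k\ge0,\qquad
 \sum_{k\ge1}4^{-k}|w_k|\le H .
\end{equation}
The case $k=0$ says that $\rho\le1$.

\begin{proposition}\label{prop:chain}
Fix a code, $H\ge1$ and $\eps\in(0,1]$, and let $\tau:=H\log(2|\cA|+2)+\log(N/\delta)$. With
probability at least $1-\delta$, every $\rho$ of cost at most $H$ satisfies
\[
 |\dout(\rho)-\din(\rho)|\le\eps\big(\dout(\rho)+\din(\rho)\big)
 +C\sqrt{\frac{\tau\log(e/\eps)\log N}{n}} .
\]
\end{proposition}

\begin{proof}
It suffices to prove this with $C\eps$ in place of $\eps$ in the first term. For
$w=(w_1,\dots,w_k)$ with $k\ge1$, let $w^-=(w_1,\dots,w_{k-1})$, and define
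\[
 h_v^w:=\big(\phi_v(\rho[w])^2-\phi_v(\rho[w^-])^2\big)\,
 \mathbf 1\{\eps\,\phi_v(\rho[w])\le2^{-k}\}.
\]
This is a function of the hits of the two lists obtained by sorting $V\setminus\{v\}$
according to $\rho[w](v,\cdot)$ and $\rho[w^-](v,\cdot)$. We give it the value $0$ when the
hits are $\emptyset$. Put $\ell(w):=\sum_{i\le k}(1+|w_i|)$ and, for $1\le j\le N$,
\[
 t_w:=\ell(w)\log(2|\cA|+2)+\log\frac{4N(N+1)}\delta,\qquad
 \lambda_j:=\frac1j\sqrt{\frac{\tau}{q\log(e/\eps)}} .
\]
We apply Lemma \ref{lem:exp} to $\pm4^k\lambda_jh_v^w$ and use Markov's inequality. After
conditioning on $|T|=n$, the inequality
\begin{equation}\label{eq:link}
 \Big|\sum_v\xi_vh_v^w\Big|\le(q+1)\lambda_j4^k\sum_v(h_v^w)^2+\frac{4^{-k}t_w}{\lambda_j}
\end{equation}
fails with probability at most $4(N+1)e^{-t_w}$. By ending each word with a separator, we
see that at most $(|\cA|+1)^\ell$ sequences have $\ell(w)=\ell$. So with probability at least
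$1-\delta$, \eqref{eq:link} holds for all $w$ and $j$. We work on this event.

Let $\rho$ and $w_1,w_2,\dots$ satisfy \eqref{eq:cost}. Write $\phi_v=\phi_v(\rho)$, and let
$\phi_{v,k}$, $h_{v,k}$, $t_k$ denote $\phi_v(\rho[w])$, $h_v^w$, $t_w$ for
$w=(w_1,\dots,w_k)$. Then $(\phi_v-2^{-k})_+\le\phi_{v,k}\le\phi_v$, so that
\[
 \phi_v^2=\sum_{k\ge1}(\phi_{v,k}^2-\phi_{v,k-1}^2),\qquad
 |\phi_{v,k}^2-\phi_{v,k-1}^2|\le\min\{\phi_v^2,\,2^{2-k}\phi_v\}.
\]
The indicator in $h_{v,k}$ can vanish only if $2^{-k}<\eps\phi_v$. Hence,
\[
 \Big|\phi_v^2-\sum_kh_{v,k}\Big|\le8\eps\phi_v^2 .
\]
It can equal $1$ only if $2^k\phi_v\le1+1/\eps\le2/\eps$. Hence,
\[
 \sum_k4^kh_{v,k}^2\le\sum_{k:\,2^k\phi_v\le1}4^k\phi_v^4
 +\sum_{k:\,1<2^k\phi_v\le2/\eps}16\phi_v^2\le C\log(e/\eps)\,\phi_v^2 .
\]
Moreover, $\sum_k4^{-k}\ell(w_1,\dots,w_k)=\frac43\sum_i4^{-i}(1+|w_i|)\le2H$, and so
$\sum_k4^{-k}t_k\le C\tau$. Let $\Phi^2:=\sum_v\phi_v^2\le N$. Summing \eqref{eq:link} over
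$k$ gives, for every $j$,
\[
 \Big|\sum_v\xi_v\phi_v^2\Big|\le8\eps\Phi^2
 +C\sqrt{\tau q\log(e/\eps)}\,\Big(\frac{\Phi^2}j+j\Big).
\]
If $\Phi\ge1$, the choice $j=\lceil\Phi\rceil$ yields
\[
 \Big|\sum_v\xi_v\phi_v^2\Big|\le8\eps\Phi^2+C\sqrt{\tau q\log(e/\eps)}\;\Phi .
\]
This also holds if $\Phi<1$, since the left side is then at most $\Phi^2\le\Phi$. Finally,
the left side equals $n|\dout-\din|(\dout+\din)$, while $\Phi\le\sqrt n(\dout+\din)$ and
$q\le C\log N$. The claim follows.
\end{proof}

\subsection{Two codes}
Fix $\beta\ge1$ and points $z_v=(x_v,y_v)$, $v\in V$, with $|x_v|,|y_v|\le1$. Let
$\zeta_{vu}:=\frac12(x_v-x_u)$, so that $|\zeta_{vu}|\le1$. For $U\in\R^{p\times M_0}$ and
$s\in[0,\infty)^V$, define
\[
 \rho_{U,s}(v,u):=\tfrac15\big(2|U\zeta_{vu}|+\beta^{-1}|y_v-y_u|+s_u\big).
\]

\begin{lemma}\label{lem:codes}
Fix $U^0\in\R^{p\times M_0}$, and consider pairs $(U,s)$ with $\rho_{U,s}\le1$ and $|s|\le1$.
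\begin{enumerate}
\item[(i)] There is a code with $|\cA|\le N+5^pN^2$ in which $\rho_{U,s}$ has cost at most
$17$ whenever $\|U-U^0\|_F\le2$.
\item[(ii)] There is a code with $|\cA|\le N+2N^2$ in which $\rho_{U,s}$ has cost at most
$C\log N$ whenever $\|U\|_{op}\le1$ and $\|U-U^0\|_F\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both codes are given by a decoder which reads the words letter by letter. It stores a vector
$\hat s$, initially $0$, and a matrix $A$, from which it computes a prediction $a(\zeta)$ of
$|U\zeta|$. While reading $w_k$, it uses the step size $\Delta=2^{-k}$. At the end of $w_k$,
it outputs
\[
 \rho[w_1,\dots,w_k](v,u)=\tfrac15\big(2(a(\zeta_{vu})-\Delta)_+
 +\beta^{-1}|y_v-y_u|+\hat s_u\big).
\]
Given $(U,s)$, we append letters to $w_k$ until
\begin{equation}\label{eq:stop}
 0\le s_u-\hat s_u\le\Delta,\qquad\big|a(\zeta_{vu})-|U\zeta_{vu}|\big|\le\Delta
 \qquad\text{for all }u,v .
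\end{equation}
This implies the first condition in \eqref{eq:cost}. Each letter will decrease a non-negative
potential by a fixed multiple of $\Delta^2$. This shows that every word is finite, and it
bounds the cost.

In both codes, a letter $u\in V$ adds $\Delta$ to $\hat s_u$. We use it when
$s_u-\hat s_u>\Delta$. It preserves $\hat s\le s$, and decreases $|s-\hat s|^2$ by at least
$\Delta^2$. These letters contribute at most $1$ to the cost.

(i) Initially $A=U^0$, and the prediction is $a(\zeta)=|A\zeta|$. Fix a $\frac12$-net of the
unit sphere of $\R^p$ with at most $5^p$ elements. For $\omega$ in the net, the letter
$(v,u,\omega)$ adds $\frac\Delta2\omega\zeta_{vu}^T$ to $A$. If the second condition in
\eqref{eq:stop} fails at $\zeta=\zeta_{vu}$, then $|(U-A)\zeta|>\Delta$. So some $\omega$
satisfies $\langle\omega,(U-A)\zeta\rangle\ge\Delta/2$. This letter decreases $\|U-A\|_F^2$ by
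\[
 \Delta\langle\omega,(U-A)\zeta\rangle-\tfrac14\Delta^2|\zeta|^2\ge\tfrac14\Delta^2 .
\]
The initial potential is at most $4$, so these letters contribute at most $16$ to the cost.

(ii) We restrict $U$ and $U^0$ to the span of the $x_v$, which has dimension at most $N$. On
this space, let $G=U^TU$ and $G^0=(U^0)^TU^0$. The matrix $A$ is positive definite, with
initial value
\[
 A^0:=\big((G^0)^{1/2}+N^{-1/2}I\big)^2 ,
\]
and the prediction is $a(\zeta)=\langle\zeta,A\zeta\rangle^{1/2}$. For $\zeta=\zeta_{vu}$,
the letter $(v,u,\pm)$ replaces $A$ by
\[
 A'=\exp(\log A+\alpha\,\zeta\zeta^T),\qquad\alpha=\pm\frac{\Delta}{2\max\{a(\zeta),\Delta\}} .
\]
The potential is $\Psi(A):=\tr(G\log G-G\log A-G+A)$. Let $(\gamma_i,e_i)$ and $(a_j,e_j')$
be orthonormal eigensystems of $G$ and $A$. Then
\[
 \Psi(A)=\sum_{i,j}\langle e_i,e_j'\rangle^2\,a_j\,\psi\Big(\sqrt{\gamma_i/a_j}\Big),
 \qquad\psi(t):=2t^2\log t-t^2+1 .
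\]
Since $\psi(1)=0$ and $\psi'(t)=4t\log t$, we have $\psi\ge0$ and $\Psi\ge0$. Since
$\psi''(t)=4+4\log t$, we have $\psi(t)\le(2+\log N)(t-1)^2$ on $[0,\sqrt N]$. For $A=A^0$,
we have $\gamma_i\le1$ and $a_j\ge1/N$. Therefore,
\[
 \Psi(A^0)\le(2+\log N)\,\|G^{1/2}-(A^0)^{1/2}\|_F^2\le(2+\log N)(\sqrt2+1)^2 .
\]
The last step uses the inequality of Araki and Yamagami \cite{AY},
\[
 \|(X^TX)^{1/2}-(Y^TY)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F .
\]

The Golden--Thompson inequality states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X,Y$
\cite[Section IX.3]{Bhatia}. As $|\zeta|\le1$, convexity gives
$e^{\alpha\zeta\zeta^T}\preceq I+(e^\alpha-1)\zeta\zeta^T$. Since $|\alpha|\le\frac12$, it
follows that $\tr A'\le\tr A+(\alpha+\alpha^2)a(\zeta)^2$. Thus,
\[
 \Psi(A)-\Psi(A')\ge\alpha\big(|U\zeta|^2-a(\zeta)^2\big)-\alpha^2a(\zeta)^2 .
\]
If the second condition in \eqref{eq:stop} fails at $\zeta$, then
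$\big||U\zeta|^2-a(\zeta)^2\big|\ge\Delta\max\{a(\zeta),\Delta\}$. With the right sign of
$\alpha$, the potential decreases by at least $\frac12\Delta^2-\frac14\Delta^2$. These
letters contribute at most $4\Psi(A^0)\le C\log N$ to the cost.
\end{proof}

\subsection{Conclusion of the proof}\label{ssec:end}

\emph{Step 1: fixed points.} We keep $\beta$ and the points $z_v$ fixed. Let
$r\in[0,\infty)^V$ and $B(W,r)\le\beta$. Then $\rho:=\rho_{W/\beta,\,r/\beta}$ satisfies
\[
 5\beta\,\rho(v,u)=\rho_W(z_v,z_u)+r_u\le2\beta .
\]
We apply Proposition \ref{prop:chain}, with $n^{-1/2}$ in place of $\eps$, to the code of
Lemma \ref{lem:codes}(ii) with $U^0=W^0/\beta$. Here $\tau\le C\log n\log(n/\delta)$. With
probability at least $1-\delta$, all such $\rho$ satisfy
\begin{equation}\label{eq:absT}
 |\dout(\rho)-\din(\rho)|\le C\eta_n\log n .
\end{equation}

Next, let $\eps'=\eps/12$ and $p=\lceil8\eps'^{-2}\log(8N^2)\rceil$. Let
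$\Pi\in\R^{p\times M_1}$ have independent centered Gaussian entries of variance $1/p$,
independent of $T$. We call $\Pi$ \emph{good for $W$} if
\[
 \|\Pi(W-W^0)\|_F\le2\|W-W^0\|_F,\qquad
 \big||\Pi W\zeta_{vu}|-|W\zeta_{vu}|\big|\le\eps'|W\zeta_{vu}|\quad\text{for all }u,v .
\]
For a fixed $W$, each condition fails with probability at most $\frac14$. For the first, this
is Markov's inequality. For the second, it follows from
$\PP(|\chi_p^2/p-1|\ge\eps')\le2e^{-p\eps'^2/8}$ \cite[Example 2.11]{Wain}.

For each $\Pi$, we apply Proposition \ref{prop:chain}, with $\eps'$ in place of $\eps$, to
the code of Lemma \ref{lem:codes}(i) with $U^0=\Pi W^0/\beta$. Here
$\tau\le C\eps^{-2}\log(n/\delta)$. Let $\Omega_\Pi$ be the exceptional event. By Fubini's
theorem and Markov's inequality, $T$ satisfies $\PP_\Pi(T\in\Omega_\Pi)<\frac12$ with
probability at least $1-2\delta$. For such a $T$ and any $(W,r)$ as above, there is a $\Pi$
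which is good for $W$ and has $T\notin\Omega_\Pi$. The dissimilarity
$\rho'=\rho_{\Pi W/\beta,\,r/\beta}$ satisfies $|\rho'-\rho|\le\eps'\rho$. In particular
$\rho'\le1$, and $\rho'$ has cost at most $17$. Passing from $\rho'$ back to $\rho$ gives
\[
 |\dout(\rho)-\din(\rho)|\le3\eps'\big(\dout(\rho)+\din(\rho)\big)+K_\eps\eta_n .
\]
We insert $\dout+\din\le|\dout-\din|+2\din$ and enlarge the constant in $K_\eps$, to obtain
\begin{equation}\label{eq:relT}
 |\dout(\rho)-\din(\rho)|\le\eps\,\din(\rho)+K_\eps\eta_n .
\end{equation}

\emph{Step 2: independent samples.} Draw the points $z_v$ independently from $\mu$, and
independently of $T$. Then $\cS=(z_v)_{v\in T}$ and $\cS'=(z_v)_{v\notin T}$ are two
independent samples of size $n$. We extend $r\in[0,\infty)^T$ by zero. Then
$5\beta\din(\rho)=\hd(W,r)$, and we put $d':=5\beta\dout(\rho)$.

Given $\cS$ and $(W,r)$, the number $d'^2$ is an average of $n$ independent variables with
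values in $[0,4\beta^2]$ and mean $d_C^2=d_C(W,r)^2$. Hence,
\begin{equation}\label{eq:ghost}
 \E_{\cS'}(d'-d_C)^2\le\frac{\E_{\cS'}(d'^2-d_C^2)^2}{d_C^2}\le\frac{4\beta^2}n .
\end{equation}
(If $d_C=0$, then $d'=0$ almost surely.) So $|d'-d_C|\le3\beta/\sqrt n$ with probability at
least $\frac12$. Suppose that, for a given $\cS$, some pair with $B(W,r)\le\beta$ violates
one of the inequalities
\begin{equation}\label{eq:beta}
 |d_C-\hd|\le\eps\,\hd+5\beta K_\eps\eta_n+\frac{3\beta}{\sqrt n},\qquad
 |d_C-\hd|\le5\beta C\eta_n\log n+\frac{3\beta}{\sqrt n}.
\end{equation}
Then \eqref{eq:relT} or \eqref{eq:absT} fails with conditional probability at least
$\frac12$. By Step 1, such samples $\cS$ have probability at most $6\delta$. All quantities
are continuous in $(W,r)$, so these events are measurable.

\emph{Step 3: all norms.} Let $\beta_0=1+\|W^0\|_{op}$. We apply Step 2 with
$\beta=2^j\beta_0$ for $0\le j\le\lceil\log_2n\rceil$. This gives \eqref{eq:rel} and
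\eqref{eq:abs} whenever $B:=B(W,r)\le n\beta_0$.

If $B>n\beta_0$, we replace $W$ by $W-W^0$ and all labels by $0$. This changes $d_C$ and
$\hd$ by at most $2\beta_0\le2B/n$, and makes both of them homogeneous of degree one in
$(W-W^0,r)$. One more application of Step 2, with labels $0$, reference matrix $0$ and
$\beta=2$, covers all pairs $B^{-1}(W-W^0,r)$. Multiplying \eqref{eq:beta} by $B$ gives
\eqref{eq:rel} and \eqref{eq:abs} in this case too.

The total failure probability is at most $12n\delta$. Replacing $\delta$ by $\delta/(12n)$
changes $\eta_n$ by at most an absolute factor, and completes the proof. \qed

\section{Proof of Theorem \ref{thm:gen}}

As in \cite{BCCEM}, the triangle inequality shows that
$z=(x,y)\mapsto C_\theta^{-1}|f_\theta(x)-y|$ is $1$-Lipschitz with respect to $\rho_{W_1}$.
Let $r_i$ be its value at $z_i$. Then
\[
 |f_\theta(x)-y|\le C_\theta\min_i\big(\rho_{W_1}(z,z_i)+r_i\big),
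\]
and \eqref{eq:rel} yields
\[
 \sqrt{\cE^{test}_\theta}\le C_\theta\,d_C(W_1,r)
 \le C_\theta\Big((1+\eps)\,\hd(W_1,r)+K_\eps\big(B(W_1)+|r|\big)\eta_n\Big).
\]
For $r=0$, this is \eqref{eq:gen0}. In general, $r_i\le r_j+\rho_{W_1}(z_j,z_i)$, so that
\[
 \hd(W_1,r)\le2\,\hd(W_1)+\frac{|r|}{\sqrt n}.
\]
Since $C_\theta|r|=(n\,\cE^{train}_\theta)^{1/2}$ and $\eps\le1$, we obtain \eqref{eq:gen}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Throughout, $n$ is sufficiently large in terms of $\Lambda$, and all labels are $0$. Let
\begin{gather*}
 \Gamma=16\Lambda^2,\qquad\nu=\frac{\log n}{8+8\Gamma\log(4\Gamma)},\qquad
 s=\lceil\Gamma\nu\rceil,\\
 J=\lfloor n^{1/4}\rfloor,\qquad\kappa=\log\frac J\nu,\qquad
 R=\Big\lfloor\frac n{2J\kappa}\Big\rfloor .
\end{gather*}
Then $s\le2\Gamma\nu$ and $\kappa\sim\frac14\log n$. As $J+2R\le n\le M_0$, we can choose
distinct standard basis vectors $u_j$ and $e_{a,\pm}$ of $\R^{M_0}$, for $1\le j\le J$ and
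$1\le a\le R$.

For an array of signs $\omega=(\omega_{aj})$, the measure $\mu_\omega$ gives mass $\kappa/n$
to each of the points
\[
 x_{aj}=\frac{u_j+e_{a,\omega_{aj}}}{\sqrt2}.
\]
We call $(a,j)$ a \emph{cell} in \emph{row} $a$. The remaining mass, which is at least
$\frac12$, is divided equally among the \emph{anchors} $u_j/\sqrt2$. We choose $\omega$
uniformly at random, and then draw $\cS$ from $\mu_\omega$. The indices of the cells and
anchors drawn are independent of $\omega$.

A row is \emph{good} if exactly $s$ of its cells are not sampled, all of these have sign $+$,
and at most $4\kappa\nu$ of its cells are sampled exactly once. Let $\cG$ be the event that at
least $J$ rows are good and that every anchor is sampled at least twice.

\begin{lemma}\label{lem:good}
$\PP(\cG)\to1$ as $n\to\infty$.
\end{lemma}

\begin{proof}
We first let the sample size be Poisson with mean $n$. The cell counts are then independent
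Poisson variables with mean $\kappa$, and a cell is missed with probability
$p=e^{-\kappa}=\nu/J\le\frac12$. A given row has exactly $s$ missed cells, all of sign $+$,
with probability
\[
 \binom Js\Big(\frac p2\Big)^s(1-p)^{J-s}\ge\Big(\frac\nu{2s}\Big)^se^{-2\nu}
 \ge(4\Gamma)^{-2\Gamma\nu}e^{-2\nu}=n^{-1/4}.
\]
Given this, the expected number of its cells which are sampled exactly once is at most
$J\kappa p/(1-p)\le2\kappa\nu$. By Markov's inequality, the row is good with probability at
least $\frac12n^{-1/4}$.

The number of good rows is therefore binomial, with mean at least
$\frac12Rn^{-1/4}\ge n^{1/3}\ge2J$. By Chernoff's bound, it is less than $J$ with probability
at most $\exp(-n^{1/3}/8)$. Each anchor count is Poisson with mean at least $n/(2J)$.
Altogether, $\cG$ fails with probability at most $\exp(-n^{1/4})$. We conclude by
conditioning on the sample size being $n$, which has probability at least $1/(3\sqrt n)$.
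\end{proof}

For a set $I$ of $J$ rows, let $W_I$ be $(2J)^{-1/2}$ times the orthogonal projector onto the
span of $u_1,\dots,u_J$ and the vectors $e_{a,+}$ with $a\in I$. Then $\|W_I\|_F=1$. Put
$t=1/(2\sqrt J)$. We call a cell \emph{lifted} if $a\in I$ and $\omega_{aj}=+$. A lifted cell
has the image $t(u_j+e_{a,+})$ under $W_I$. Every other cell $(a,j)$ has the image $tu_j$,
which is also the image of the $j$-th anchor. The image of a lifted cell has distance $t$
from $tu_j$, and distance at least $t$ from the images of all other cells and anchors.

On $\cG$, let $I$ consist of $J$ good rows. Only the $Js$ missed lifted cells contribute to
$d_C$. Only lifted cells which are sampled exactly once contribute to $\hd$. Thus,
\begin{equation}\label{eq:values}
 d_C(W_I)^2=t^2Js\,\frac\kappa n=\frac{s\kappa}{4n}=:d_0^2,\qquad
 \hd(W_I)^2\le t^2\,\frac{4J\kappa\nu}{n}\le\frac{d_0^2}{4\Lambda^2}.
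\end{equation}
Here $d_0\ge c_1\log n/\sqrt n$, where $c_1>0$ depends only on $\Lambda$. We take
$c=c_1/(5\Lambda)$.

\emph{Proof of (a).} By Lemma \ref{lem:good}, there is a fixed $\omega$ for which $\cG$ has
probability at least $\frac23$. On $\cG$, let $\sigma$ be ReLU, $W_1=W_I$, $b_1=0$, and
\[
 g_\theta(\zeta)=\frac1{\sqrt2}\max_{(a,j)}
 \sigma\big(\langle u_j+e_{a,+},\sigma(\zeta)\rangle-t\big),
\]
where the maximum is over the missed lifted cells. This function is $1$-Lipschitz. The second
hidden layer has width $Js\le M_1$. The maximum is computed by further layers of
non-increasing width, using $\max\{b,b'\}=\sigma(b-b')+\sigma(b')$ for $b,b'\ge0$.

The network equals $t/\sqrt2$ on the missed lifted cells, and vanishes on all other cells and
on the anchors. So $\cE^{train}_\theta=0$ and $\cE^{test}_\theta=d_0^2/2$. By \eqref{eq:values},
\[
 \sqrt{\cE^{test}_\theta}-\Lambda\,\hd(W_1)\ge\Big(\frac1{\sqrt2}-\frac12\Big)d_0
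 \ge c\,\frac{\log n}{\sqrt n}.
\]

\emph{Proof of (b).} Let $\omega'$ arise from $\omega$ by reversing the signs of all missed
cells. The pairs $(\omega,\cS)$ and $(\omega',\cS)$ have the same law. On $\cG$, with $I$ as
above, we have $d_C(W_I)=d_0$ under $\mu_\omega$. Under $\mu_{\omega'}$, no missed cell is
lifted, and so $d_C(W_I)=0$. The value $F(\cS,W_I)$ is the same in both cases. If
\eqref{eq:twosided} held at $W_I$ for both measures, we would get
$d_0\le(\Lambda+1)c\log n/\sqrt n<d_0$.

Let $\mathcal F$ be the set of pairs $(\omega,\cS)$ for which \eqref{eq:twosided} fails at
one of the finitely many matrices $W_I$. On $\cG$, at least one of $(\omega,\cS)$ and
$(\omega',\cS)$ lies in $\mathcal F$. Hence $2\,\PP(\mathcal F)\ge\PP(\cG)\ge\frac23$. For
some fixed $\omega$, the conditional probability of $\mathcal F$ is therefore at least
$\frac13$. \qed

\end{document}
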